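# Metainduction over Growing Pools of Prediction Methods: A Direct Proof of Schurz's Optimality Theorem

Claude

*Autonomous unpublished manuscript*

Gerhard Schurz has argued that metainduction remains optimal when new prediction methods keep joining the competition. His proof constructs a virtual game with a fixed pool and imports a regret theorem for that game. This article gives a direct and self-contained proof. Three lines of inequalities show that the total weight of the methods present never exceeds the cube of their number. The short-run bounds for real-valued, randomized, and collective metainduction follow, with a smaller constant. Long-run optimality follows whenever the logarithm of the pool size grows sublinearly, and this condition cannot be weakened.

**1. Introduction.** A metainductivist predicts by averaging the predictions of other methods, weighted according to their track records. Schurz (2008, 2019) bases an answer to Hume's problem on the *access optimality* of such a strategy: however the world behaves, in the long run it does at least as well as any method accessible to it. The original result concerned a fixed finite pool of methods, and Arnold (2010) and Sterkenburg (2019) objected to this restriction. The central result of Schurz's reply (2021, theorem 4) extends the guarantee to pools that grow without bound. That theorem is my subject. I do not treat his further results on sequences of methods and on infinite pools.

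Schurz's proof has two layers. First, following Chernov and Vovk (2009), he lets all future players take part in a virtual game from the beginning, and he solves a fixed-point equation to show that their presence changes nothing. Second, he applies to this game a regret bound derived from Cesa-Bianchi and Lugosi (2006, theorem 2.3). Most of the mathematical work lies in the second layer, for which the shortest proof I know is that of Chernov (2010), extracted from Chernov and Zhdanov (2010). Mourtada and Maillard (2017) also obtain bounds for growing pools, but they assume an exp-concave loss and a constant learning rate, so their results do not contain Schurz's theorem.

The proof given here replaces both layers by one induction on the weights that the metainductivist actually uses. Two of its ingredients are borrowed. One is the standard use of Hoeffding's lemma to control a sum of exponential weights. The other is the use of concavity to absorb a falling learning rate, which I take from Chernov and Zhdanov; related arguments appear in Györfi and Ottucsák (2007) and Kalnishkan and Vyugin (2008). What I add is the cubic bound on the weight sum and the observation that it survives any enlargement of the pool.

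One clause of Schurz's statement needs correction. His long-run claim assumes subexponential growth of the pool size $m(n)$, which he spells out as $m(n)/e^n\to0$. With this formula the claim is false. I prove it with the usual meaning of subexponential growth, $\ln m(n)/n\to0$, and show that these are exactly the growth functions for which it is true. The short-run bounds need no growth condition.

Section 2 recalls the framework, section 3 proves the theorem, and section 4 establishes the necessity of the growth condition.

**2. Prediction Games with Growing Pools of Methods.** At time $n\ge0$ the pool consists of the players $P_1,\dots,P_{m(n)}$, where $m(0)\ge1$ and $m(n)$ never decreases. These players predict the event $e_{n+1}$, and the metainductivist sees their predictions before making her own. A prediction $y$ of an event $e$ earns $\mathrm{score}(y,e)=1-\mathrm{loss}(y,e)\in[0,1]$. Nothing is assumed about how events or predictions come about.

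In a *real-valued* game, weighted averages of predictions are admissible predictions, and the loss is convex in the prediction. In a *discrete* game there are $q$ admissible predictions $v_1,\dots,v_q$, and the loss is arbitrary.

Each present player has a weight $w_n(P_i)>0$, specified in definition 2. We write

$$W_n=\sum_{i\le m(n)}w_n(P_i),\qquad p_n(P_i)=\frac{w_n(P_i)}{W_n}.$$

Schurz considers three strategies.

> **Definition 1** (metainductive predictions for round $n+1$).
>
> 1.1. In a real-valued game, $\mathrm{eMI}_g$ predicts the $p_n$-weighted average of the present players' predictions.
>
> 1.2. In a discrete game, $\mathrm{rMI}_g$ predicts $v_j$ with probability $\pi_j$, the total $p_n$-weight of the present players who predict $v_j$. Its *expected score* is $\sum_j\pi_j\,\mathrm{score}(v_j,e_{n+1})$.¹
>
> 1.3. In a discrete game, $\mathrm{cMI}_g$ is a collective of $k$ agents, a fraction $f_j$ of whom predict $v_j$. The fractions approximate the $\pi_j$ as closely as possible, in the sense of minimizing $\sum_j|f_j-\pi_j|$.² Its *average score* is $\sum_j f_j\,\mathrm{score}(v_j,e_{n+1})$.

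Let $\sigma_n$ be the score of $\mathrm{eMI}_g$ in round $n$ if the game is real-valued, and the expected score of $\mathrm{rMI}_g$ if it is discrete. Latecomers are evaluated by *self-completion*: a player is credited with $\sigma_t$ for each round $t$ that it has missed.

Let $\mathrm{Suc}_n(P)$ be the total score of $P$ in rounds $1,\dots,n$, including these credits, and let $\mathrm{maxsuc}_n=\max_{i\le m(n)}\mathrm{Suc}_n(P_i)/n$. The success rates $\mathrm{suc}_n(\mathrm{eMI}_g)$, $\overline{\mathrm{suc}}_n(\mathrm{rMI}_g)$, and $\widehat{\mathrm{suc}}_n(\mathrm{cMI}_g)$ are the means, over the first $n$ rounds, of the actual, expected, and average scores, respectively.

> **Definition 2** (attractivities, learning rate, and weights).
>
> $$\mathrm{At}_n(P)=\mathrm{Suc}_n(P)-\sum_{t=1}^n\sigma_t,\qquad \eta_n=\sqrt{\frac{8\ln m(n)}{n+1}},\qquad w_n(P)=\exp\bigl(\eta_n\,\mathrm{At}_n(P)\bigr).$$

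The induction rests on two consequences of these definitions.

(A) A player's attractivity is zero at the time of its entrance. This restates self-completion.

(B) For $i\le m(n-1)$, let $d_i=\mathrm{At}_n(P_i)-\mathrm{At}_{n-1}(P_i)$, which is the score of $P_i$ in round $n$ minus $\sigma_n$. The $d_i$ lie in an interval of length 1, and $\sum_i p_{n-1}(P_i)\,d_i\le0$. The inequality holds by convexity of the loss in a real-valued game, and it is an equality in a discrete game.

We also need Hoeffding's (1963) lemma, whose standard proof is included for completeness.

> **Lemma** (Hoeffding). If a random variable $X$ takes finitely many values, all in an interval of length 1, and $\mathrm E X\le0$, then $\mathrm E\exp(\eta X)\le\exp(\eta^2/8)$ for all $\eta\ge0$.

*Proof.* Let $\psi(\eta)=\ln\mathrm E\exp(\eta X)$. Then $\psi(0)=0$ and $\psi'(0)=\mathrm EX\le0$. Moreover, $\psi''(\eta)$ is the variance of $X$ after the probabilities are reweighted in proportion to $\exp(\eta X)$. This variance is at most the mean squared distance from the midpoint of the interval, hence at most $1/4$. Integrating twice gives $\psi(\eta)\le\eta^2/8$. QED

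**3. Access Optimality from a Bound on the Weight Sum.** Schurz states his theorem with the regret bound $\sqrt{2\ln m(n)/n}+\sqrt{\ln m(n)/(8n^2)}$. We obtain the smaller bound

$$b_n=\frac34\sqrt{\frac{2\ln m(n)}{n}}.$$

> **Theorem 1** (access optimality for growing pools). For every prediction game of the appropriate kind:
>
> 1.1. Short run: for all $n\ge1$,
>
> (a) $\mathrm{maxsuc}_n-\mathrm{suc}_n(\mathrm{eMI}_g)\le b_n$,
>
> (b) $\mathrm{maxsuc}_n-\overline{\mathrm{suc}}_n(\mathrm{rMI}_g)\le b_n$,
>
> (c) $\mathrm{maxsuc}_n-\widehat{\mathrm{suc}}_n(\mathrm{cMI}_g)\le b_n+(q-1)/(2k)$.
>
> 1.2. Long run: if $\ln m(n)/n\to0$, the limit superior of the left-hand side is at most $0$ in (a) and (b), and at most $(q-1)/(2k)$ in (c).

*Proof.* We show by induction on $n$ that

$$W_n\le m(n)^{3-1/(n+1)}.\tag{1}$$

This holds for $n=0$, since $W_0=m(0)$. Assume it for $n-1$, and abbreviate $m=m(n-1)$, $M=m(n)$, and $\eta=\eta_{n-1}$. If $m=1$, the metainductivist has so far copied the only player. Then all attractivities at time $n$ are zero and $W_n=M$, so (1), (a), and (b) hold at time $n$.

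Now let $m\ge2$ and put

$$x_i=\exp\bigl(\eta\,\mathrm{At}_n(P_i)\bigr),\qquad r=\sqrt{\frac{\ln M}{\ln m}}\ge1,\qquad s=\sqrt{\frac{n}{n+1}}<1.$$

Since $\eta_n=rs\eta$, the new weights are $w_n(P_i)=x_i^{rs}$. We bound the sums of $x_i$, $x_i^r$, and $x_i^{rs}$ in turn. By (B), the lemma, and the identity $\exp(\eta^2/8)=m^{1/n}$,

$$\sum_{i\le m}x_i=W_{n-1}\sum_{i\le m}p_{n-1}(P_i)\exp(\eta d_i)\le m^{3-1/n}\,m^{1/n}=m^3.\tag{2}$$

The $M-m$ newcomers have $x_i=1$, by (A). Also, $(r-1)(2r-1)\ge0$ gives $m^{3r}\le m^{1+2r^2}=mM^2$. Hence,

$$\sum_{i\le M}x_i^r\le\Bigl(\sum_{i\le m}x_i\Bigr)^r+(M-m)\le mM^2+(M-m)\le M^3.\tag{3}$$

Finally, the function $y\mapsto y^s$ is concave, and $2s\le1+s^2=2-1/(n+1)$. Hence,

$$W_n=\sum_{i\le M}x_i^{rs}\le M\Bigl(\frac1M\sum_{i\le M}x_i^r\Bigr)^s\le M^{1+2s}\le M^{3-1/(n+1)}.\tag{4}$$

This completes the induction. By (2) and (A), every $x_i$ is at most $m^3$, so

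$$\frac{\mathrm{At}_n(P_i)}{n}\le\frac{3\ln m}{n\eta}=\frac34\sqrt{\frac{2\ln m}{n}}\le b_n\qquad(i\le M).$$

Taking the maximum over $i$ proves both (a) and (b).

For (c), round each partial sum $\pi_1+\dots+\pi_j$, $0\le j\le q$, to the nearest multiple of $1/k$, with ties rounded upward. The successive differences of the rounded sums are nonnegative multiples of $1/k$ that add up to 1, so the collective could use them as its fractions. Only the $q-1$ inner partial sums can move. Each moves by at most $1/(2k)$ and occurs in two differences. The best fractions therefore satisfy $\sum_j|f_j-\pi_j|\le(q-1)/k$. Since $\sum_j(f_j-\pi_j)=0$, we have for every event $e$

$$\Bigl|\sum_j(f_j-\pi_j)\,\mathrm{score}(v_j,e)\Bigr|=\Bigl|\sum_j(f_j-\pi_j)\bigl(\mathrm{score}(v_j,e)-\tfrac12\bigr)\Bigr|\le\frac{q-1}{2k}.\tag{5}$$

Averaging over the rounds, (c) follows from (b). Result 1.2 follows because its hypothesis says that $b_n\to0$. QED

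Let us compare this with the shortest earlier route, which combines Schurz's virtual game with Chernov's theorem. For a fixed pool of $N$ players, a convex loss in $[0,1]$, and learning rates $\eta_0\ge\eta_1\ge\cdots>0$, that theorem bounds the total regret after $n$ rounds by

$$\frac{\ln N}{\eta_{n-1}}+\frac18\sum_{t<n}\eta_t.$$

Its proof is an induction that also uses Hoeffding's lemma and concavity, applied to auxiliary weights that carry the sum of all past learning rates. One must then estimate this sum, construct the virtual game, and verify that it agrees with the actual game for averaged and for randomized predictions. The auxiliary weights and these subsequent steps are unnecessary above. The only additional work is inequality (3), which handles the entire growth of the pool. For a fixed pool it drops out, and (2) and (4) prove the regret theorem that Schurz imports, with the same leading constant that Chernov's theorem yields.

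Inequality (3) also settles a point that the earlier route leaves open. To apply the fixed-pool bound at a horizon $h$, Schurz's virtual metainductivist must compute all her learning rates from the final pool size $m(h)$. An agent who does not know the future computes them from the current size, as in definition 2, and in general the two agents predict differently. Chernov's theorem does not bridge the difference, because the actual learning rate can *rise*, as it does when a pool grows from two to four players at a time $n\ge2$. In our proof the exponent $r$ accounts for such rises. The agent who is told the final pool size is covered by the easier case $r=1$ of the same argument.³

**4. The Necessity of Subexponential Growth.** This section plays no part in the proof of theorem 1. It shows that the long-run clause has been proved for every growth function for which it holds. The construction repeats, in finite blocks, the familiar diagonal argument that Arnold (2010) directs against infinite pools.

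> **Theorem 2** (failure of access optimality under faster growth). Let $m$ be any growth function with $\limsup_n\ln m(n)/n>0$. There is a game with this growth function, binary events, binary predictions by the pool, and loss $|y-e|$, in which the conclusion of theorem 1.2 fails for $\mathrm{eMI}_g$, for $\mathrm{rMI}_g$, and, if $k$ is large enough, for $\mathrm{cMI}_g$.

*Proof.* For some positive integer $c$, we have $m(n)\ge2^{2n/c}$ for infinitely many $n$. Putting $L=\lceil n/c\rceil$, we obtain $m(cL)\ge2^{2L-2}\ge2^{L+1}$ for infinitely many $L$.

Suppose the game has been defined up to time $T$, starting with $T=0$. Choose such an $L$ with $cL>T$ and $2^L\ge m(T)$. In rounds $T+1,\dots,cL$, let all predictions and events be 0, so that no attractivity changes. At least $2^L$ players enter during this period, and they all have attractivity zero at time $cL$.

In the next $L$ rounds, let $2^L$ of these players predict the $2^L$ different binary strings of length $L$, while all other players predict 0. Let the event be 1 if $\mathrm{eMI}_g$ predicts less than $1/2$, and 0 otherwise. Over these rounds $\mathrm{eMI}_g$ scores at most $L/2$, and one of the chosen players scores $L$. At time $n=(c+1)L$, therefore,

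$$\mathrm{maxsuc}_n-\mathrm{suc}_n(\mathrm{eMI}_g)\ge\delta,\qquad\text{where }\delta=\frac1{2(c+1)}.$$

Repeating the construction from $T=(c+1)L$ makes this happen infinitely often.

In this game the expected score of $\mathrm{rMI}_g$ equals the score of $\mathrm{eMI}_g$ whenever their weights agree. By induction, they have the same weights and the same regret throughout. By (5) with $q=2$, the regret rate of $\mathrm{cMI}_g$ is infinitely often at least $\delta-1/(2k)$, which exceeds $1/(2k)$ when $k>1/\delta$. QED

In particular, $m(n)=2^n$ satisfies $m(n)/e^n\to0$ and yet falls under theorem 2.

**5. Conclusion.** The mathematical core of Schurz's answer to the problem of expanding pools comes down to three points:

1. The weight sum is at most the cube of the pool size. Scoring a round, admitting newcomers, and advancing the clock each require one inequality (sec. 3).
2. Since no single weight exceeds the sum, the real-valued and randomized regret bounds follow together, and rounding gives the collective bound. The agent needs no advance knowledge of how the pool will grow (sec. 3).
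3. Long-run access optimality is guaranteed in all games with a given growth function if and only if $\ln m(n)/n\to0$ (secs. 3 and 4).

NOTES

1\. Schurz's probabilistic independence assumption ensures that this sum is the expectation of the randomizer's score given its input and the event. Our inequalities concern the sum itself and hold for every course of the game. Computing attractivities against the randomizer's realized success would multiply all weights by a common factor and leave $p_n$ unchanged.

2\. For the details of rounding, Schurz refers to a variant of the procedure in Schurz (2019, sec. 6.7.2). The proof applies to any rule that keeps $\sum_j|f_j-\pi_j|$ within $(q-1)/k$.

3\. Let $N=m(h)\ge2$ and $\eta_n=\sqrt{8\ln N/(n+1)}$ for $n\le h$. Replace (1) by $W_n\le m(n)N^{2-1/(n+1)}$, which holds at $n=0$. Step (2) gives $\sum_{i\le m}x_i\le mN^2$. Each newcomer adds 1, so $\sum_{i\le M}x_i\le MN^2$. Step (4), with $r=1$, gives $W_n\le MN^{2s}\le MN^{2-1/(n+1)}$. Thus $x_i\le N^3$ in every round, which at time $h$ yields the bound $b_h$.

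REFERENCES

Arnold, Eckhart. 2010. "Can the Best-Alternative-Justification Solve Hume's Problem?" *Philosophy of Science* 77:584–93.

Cesa-Bianchi, Nicolò, and Gábor Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge: Cambridge University Press.

Chernov, Alexey. 2010. "On Theorem 2.3 in 'Prediction, Learning, and Games' by Cesa-Bianchi and Lugosi." arXiv:1011.5668.

Chernov, Alexey, and Vladimir Vovk. 2009. "Prediction with Expert Evaluators' Advice." In *Algorithmic Learning Theory: 20th International Conference, ALT 2009*, 8–22. Berlin: Springer.

Chernov, Alexey, and Fedor Zhdanov. 2010. "Prediction with Expert Advice under Discounted Loss." arXiv:1005.1918.

Györfi, László, and György Ottucsák. 2007. "Sequential Prediction of Unbounded Stationary Time Series." *IEEE Transactions on Information Theory* 53:1866–72.

Hoeffding, Wassily. 1963. "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association* 58:13–30.

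Kalnishkan, Yuri, and Michael V. Vyugin. 2008. "The Weak Aggregating Algorithm and Weak Mixability." *Journal of Computer and System Sciences* 74:1228–44.

Mourtada, Jaouad, and Odalric-Ambrym Maillard. 2017. "Efficient Tracking of a Growing Number of Experts." *Proceedings of Machine Learning Research* 76. arXiv:1708.09811.

Schurz, Gerhard. 2008. "The Meta-inductivist's Winning Strategy in the Prediction Game: A New Approach to Hume's Problem." *Philosophy of Science* 75:278–305.

———. 2019. *Hume's Problem Solved: The Optimality of Meta-induction*. Cambridge, MA: MIT Press.

———. 2021. "Metainduction over Unboundedly Many Prediction Methods: A Reply to Arnold and Sterkenburg." *Philosophy of Science* 88:320–40.

Sterkenburg, Tom F. 2019. "The Meta-inductive Justification of Induction: The Pool of Strategies." *Philosophy of Science* 86:981–92.
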